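# Association and Regularization for Causal Learning in Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what regression on observational data reveals about interventions when the causal graph is arbitrary. For a linear model with one layer of hidden confounders, Vankadara et al. (2022) drew two conclusions from the principle of independent causal mechanisms: the statistical parameter is not negatively aligned with the causal one, and causal learning needs more regularization than statistical learning. We show that, in high dimensions, the first conclusion does not depend on the graph. Consider any acyclic model on $p$ variables with independent Gaussian weights of variance $O(1/p)$ and increasing, possibly nonlinear, mechanisms. As long as the open causal paths carry non-vanishing weight, the gradient of the regression function is positively correlated with the causal effect. Confounders and mediators may be hidden, and colliders and descendants of the target may be conditioned on. For nonlinear mechanisms we also record a vanishing fraction of randomly chosen variables. For linear mechanisms we compute the alignment exactly and show that ridge regression and the min-norm interpolator inherit its sign. The second conclusion does depend on the graph. It holds precisely when nothing downstream of a causal path is conditioned on. In every other graph, zero regularization can be causally optimal while being statistically suboptimal.

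## 1 Introduction

We study the effect of covariates $x\in\mathbb R^d$ on a target $y$ when both belong to a large system that is only partly observed. Observational data determine $\mathbb E[y\mid x]$, whereas the outcome of an intervention is governed by $\mathbb E[y\mid do(x)]$. These functions differ in general. A minimal requirement for learning one from the other is that they point in the same direction: moving the covariates so as to raise the prediction should raise $y$.

Vankadara et al. (2022) showed that this alignment governs causal learning. In a linear confounded model with isotropic covariates, causal parameter $\beta$ and statistical parameter $\tilde\beta$, they call $\langle\beta,\tilde\beta\rangle$ the *causal signal* and $\zeta=1-\langle\beta,\tilde\beta\rangle/\|\tilde\beta\|^2$ the *confounding strength*. If $\zeta\ge1$, no ridge estimator beats the null predictor. If $\zeta>0$, the best causal penalty exceeds the best statistical one. The principle of independent causal mechanisms (ICM) places their model in the regime $0\le\zeta\le1$.

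That argument uses a specific graph, in which the covariates act directly on $y$ and all bias comes from common causes. A learner with thousands of covariates cannot know this. Some covariates may be effects of $y$, causal influence may pass through hidden variables, and the sample may be selected. We therefore ask: *which consequences of the ICM hold for every causal graph?*

### 1.1 Motivation and Related Work

**Regularization under generic confounding.** Janzing and Schölkopf (2018) and Rendsburg et al. (2022) estimate confounding strength under the ICM. Janzing (2019) conjectured that causal learning calls for stronger regularization, and Vankadara et al. (2022) proved this for isotropic covariates. All these results concern the graph just described. Patil et al. (2024) treat general covariances and shifts of the regression vector, and determine the sign of the optimal penalty from alignments that are taken as given. We derive such alignments from the causal structure.

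**Association can point the wrong way.** Conditioning on descendants of mediators or of the target biases regression (Goldberger, 1981; Pearl, 2013), and Simpson's paradox shows that signs can be reversed. Existing sign guarantees restrict the graph or require known signs of effects (VanderWeele and Robins, 2010). Closest to our work, Peña (2020) extends the path rule of Wright (1921) to partial covariances and excludes sign reversal. His result covers linear models whose graph has no undirected cycle, so a causal path cannot coexist with a confounding path.

**Is systematic reversal compatible with the ICM?** Averages over independent centred coefficients in general linear graphs are also used by Jahn and Janzing (2026), who compare a model with its bivariate marginals. Symmetry alone does not settle our question. Conditioning makes the regression depend non-polynomially on the coefficients, and Section 2.1 gives a sign-symmetric model with negative expected causal signal. To use high dimensionality we borrow tools from spin glass theory: replicas with Gaussian integration by parts (Talagrand, 2011), and the pinning lemma (Montanari, 2008; Coja-Oghlan et al., 2018).

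### 1.2 Our Contributions

- **The causal signal is positive in every graph (Section 3.1).** We prove this for nonlinear models of arbitrary depth, with arbitrary hidden variables and conditioning sets. There is no weak-coupling assumption.
- **Precise asymptotics and finite samples (Section 3.2).** In linear models the causal signal is a sum over causal paths, with one attenuation factor for each node. Ridge regression and the min-norm interpolator have positive causal signal in both the underparameterized and the overparameterized regime.
- **A complete criterion for stronger regularization (Section 4).** We characterize the graphs for which Janzing's conjecture holds for ridge regression. All other graphs admit benign causal overfitting under the ICM.

## 2 Problem Setup

We consider $p$ variables with structural equations

$$u_i=\sum_{l<i}B_{il}\,\phi_l(u_l)+\xi_i,\qquad \xi\sim\mathcal N(0,I_p).\tag{1}$$

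Fix a constant $K\ge1$, which may be large, and a continuous function $\chi>0$.

**Assumption (Independent mechanisms).** The weights $B_{il}\sim\mathcal N(0,s_{il})$ are independent of each other and of $\xi$, with $0\le s_{il}\le K/p$ and $s_{il}=0$ for $l\ge i$. Each $\phi_l$ is $C^2$, with $\chi\le\phi_l'\le K$, $|\phi_l''|\le K$ and $|\phi_l(0)|\le K$.

The graph has an edge $l\to i$ when $s_{il}>0$, so it can be any directed acyclic graph. The scaling allows the parents of a variable to have a joint influence of order one. Examples of $\phi_l$ are the identity, tanh and softplus.

We choose disjoint sets $T$, $Z$ and $\{y\}$ of nodes. The *covariates* $x=u_T$ are the variables on which we intervene. The *controls* $w=u_Z$ are only conditioned on, and they include any selection variables. We write $y$ for both the target node and its value. All other variables are hidden. The graph, the mechanisms and these sets may change arbitrarily with $p$.

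**Causal learning from observational data.** For $\lambda\ge0$ let $x_\lambda=x+\sqrt\lambda\,g$, with $g$ an independent standard normal vector. Define

$$f_{do}(a)=\mathbb E[y\mid B,\,do(x=a)],\qquad f_\lambda(x_\lambda,w)=\mathbb E[y\mid B,\,x_\lambda,w].$$

Thus $f_0$ is the optimal statistical predictor, and $f_\lambda$ is its regularization by input noise (Bishop, 1995). Gradients are taken in the covariates. In a linear model, $\nabla f_{do}=\beta$ is the causal parameter, $\nabla f_0=\tilde\beta$ is the statistical parameter, and $\nabla f_\lambda=\tilde\beta_\lambda$ is the population ridge solution.

### 2.1 Causal Signal and Confounding Strength

For $A\subseteq T$, define the *causal signal* and the *confounding strength* by

$$S_\lambda(A)=\sum_{j\in A}\mathbb E\big[\partial_jf_{do}(x_\lambda)\;\partial_jf_\lambda(x_\lambda,w)\big],\qquad \zeta=1-\frac{S_0(T)}{\mathbb E\|\nabla f_0\|^2}.$$

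The expectations include the draw of $B$. In a linear model, $S_0(T)=\mathbb E\langle\beta,\tilde\beta\rangle$. In general, $S_0(T)$ is the derivative at $\epsilon=0$ of $\mathbb Ef_{do}(x+\epsilon\nabla f_0)$. It is the true gain from intervening in the direction that the predictor recommends.

A *causal path* is a directed path from a covariate to $y$ that contains no other covariate. It is *open* if it avoids $Z$. Let $\mathcal P(A)$ be the set of open causal paths starting in $A$, let $s_P$ be the product of the variances $s_{il}$ along $P$, and put

$$W(A)=\sum_{P\in\mathcal P(A)}s_P .$$

If all causal paths are open, then $\mathbb E\|\nabla f_{do}\|^2\le(e^{K^5}W(T))^{1/2}$ (Appendix A.5). A non-vanishing causal effect then implies a non-vanishing $W(T)$.

**Independence alone does not prevent reversal.** Consider the linear model

$$y=bx_1\pm4h+\xi_y,\qquad x_2=\pm y\pm3h+\xi_2,$$

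where $x_1,h,\xi_y,\xi_2$ are independent standard normals, $b=\pm1$, and all signs are independent and uniform. Here $\beta=(b,0)$. The regression coefficient of $x_1$ is $\frac{22}{51}b$ or $-\frac23b$, according to whether the two paths from $h$ to $x_2$ agree in sign. Hence $\mathbb E\langle\beta,\tilde\beta\rangle=-\frac2{17}$, and acting on the regression backfires on average.

## 3 Causal Signal of High-Dimensional Causal Models

### 3.1 Positivity in Every Graph

For nonlinear models we allow the learner to record a few additional variables. Let $M\to\infty$ arbitrarily slowly, with $M/p\to0$. Draw $m$ uniformly from $\{0,\dots,M-1\}$, and then draw $m$ nodes other than $y$ independently and uniformly. Their exact values, unless already recorded, are appended to $w$. We call them *random controls*. Expectations include this draw, and the definition of $W$ ignores it.

**Theorem 1 (Association Is Positively Correlated with Causation).** *Fix $\lambda\ge0$. Consider any sequence of models (1) satisfying the Assumption, with $p\to\infty$, and any subsets $A\subseteq T$. Suppose that all $\phi_l$ are affine or that random controls are recorded. Then*

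$$\liminf_{p\to\infty}S_\lambda(A)\ge0 .$$

*If $W(A)\ge\omega>0$ for all $p$, then $\liminf S_\lambda(A)\ge c$, where $c>0$ depends only on $K,\chi,\lambda$ and $\omega$. In particular, if $W(T)\ge\omega$, then $\zeta<1$ for all large $p$.*

The constant does not depend on the graph. No arrangement of confounders, colliders and descendants of the target can therefore reverse the causal signal, or even cancel it. The statement also holds coordinate by coordinate: choosing $A=\{j:S_\lambda(\{j\})<0\}$ shows that the negative contributions of all covariates sum to $o(1)$.

The proof is in Appendix A. We draw two independent explanations $u^1,u^2$ of the same observation and propagate their difference along the causal paths. Asymptotically, the rest of the graph enters only through one factor for each node of a path. For a hidden mediator $i$ this factor is

$$\frac{\phi_i'(u_i^0)\,(u_i^1-u_i^2)\,\big(\phi_i(u_i^1)-\phi_i(u_i^2)\big)}{2+\sum_ls_{il}\big(\phi_l(u_l^1)-\phi_l(u_l^2)\big)^2},$$

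where $u^0$ is a sample under the intervention. It is nonnegative because $\phi_i$ is increasing.

### 3.2 Precise Asymptotics and Finite Samples in Linear Models

In this subsection every $\phi_l$ is the identity, and no random controls are used. The proofs are in Appendix B.

**Theorem 2 (Path Rule for the Causal Signal).** *Let*

$$\nu_i=\mathbb E\operatorname{Var}(u_i\mid B,x,w),\qquad \rho_i=\frac{\nu_i}{1+\sum_ls_{il}\nu_l}.$$

*Then $0\le\rho_i\le1+o(1)$ uniformly in $i$, and*

$$\langle\beta,\tilde\beta\rangle-\sum_{P\in\mathcal P(T)}s_P\prod_{i\in P\setminus T}\rho_i\;\longrightarrow\;0\quad\text{in probability.}$$

For comparison, $\mathbb E\|\beta\|^2$ is the sum of $s_P$ over all causal paths. Regression thus attenuates each path, as in the factorization of Peña (2020), although the graph may now be dense.

Attenuation can make $\zeta$ negative. If the only edges lead from $T$ to $y$ and from $y$ to $Z$, then $\tilde\beta=\beta/(1+\sum_kB_{ky}^2)$ and $\zeta=-\sum_ks_{ky}+o(1)$.

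We now turn to finite samples. Let $(X,Y)$ consist of $n$ independent draws of $(x,y)$ from the selected population $u_Z=0$, which is the whole population if $Z=\emptyset$. The ridge estimator is $\hat\beta_\lambda=(X^TX+n\lambda I)^{-1}X^TY$, and the min-norm interpolator is $\hat\beta_0=X^+Y$.

**Theorem 3 (Observational Data Help in Every Graph).** *Let $W(T)\ge\omega>0$ and $d/n\to\gamma\in(0,\infty)$, where $d=|T|$. Fix $\lambda\ge0$, with $\gamma\ne1$ if $\lambda=0$. There are $c,\theta>0$, depending only on $K,\omega,\gamma,\lambda$, such that with probability tending to one,*

$$\langle\beta,\hat\beta_\lambda\rangle\ge c\qquad\text{and}\qquad\|\theta\hat\beta_\lambda-\beta\|^2\le\|\beta\|^2-\theta c .$$

The quantity $\|b-\beta\|^2$ is the causal excess risk of a predictor $b$ in an experiment that sets $x$ to an independent isotropic value. A single rescaling therefore beats the null predictor in all graphs, even for the interpolator.

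## 4 On Optimal Regularization and Benign Causal Overfitting

The second consequence of the ICM requires no asymptotics. Fix a finite directed acyclic graph with $T$, $Z$ and $y$ as before. The nodes in $Z$ are now selection variables and have no children. Consider

$$u_i=\sum_lB_{il}u_l+\sigma_i\xi_i,$$

with independent centred Gaussian weights on the edges. The *parameters* are the edge variances $s_{il}\ge0$ and the noise levels $\sigma_i\ge0$, with $\sigma_i>0$ on $T\cup Z\cup\{y\}$.

Samples are drawn as in Section 3.2, and $\Sigma$ is the covariance of $x$ in the selected population. We use the excess risks of Vankadara et al. (2022), averaged over mechanisms and samples:

$$R^C(\lambda)=\mathbb E\|\hat\beta_\lambda-\beta\|_\Sigma^2,\qquad R^S(\lambda)=\mathbb E\|\hat\beta_\lambda-\tilde\beta\|_\Sigma^2,\qquad\lambda\in[0,\infty],$$

where $\|b\|_\Sigma^2=b^T\Sigma b$ and $\hat\beta_\infty=0$. Assume that a causal path exists. Let $\mathcal M$ be the set of nodes outside $T$ that lie on causal paths, so that $y\in\mathcal M$.

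**Theorem 4 (Graphical Criterion for Stronger Causal Regularization).**

1. *Suppose that no node of $T\cup Z$ is a descendant of a node of $\mathcal M$. Then for all parameters and all $n$, we have $R^C=R^S+\Delta$, where $\Delta$ is strictly decreasing in $\lambda$, unless $\tilde\beta=\beta$ almost surely, in which case $\Delta=0$. In particular, if $\lambda_S$ minimizes $R^S$, then no $\lambda<\lambda_S$ has smaller causal risk.*
2. *Otherwise there are parameters such that, for all large $n$, $\lambda=0$ is the unique minimizer of $R^C$ and is not a minimizer of $R^S$. After adding sufficiently many isolated covariates, the same holds with $d>n$, where $\hat\beta_0$ fits the sample exactly.*

The proof is in Appendix C. The condition parallels the adjustment criterion of Shpitser et al. (2010), which forbids conditioning downstream of causal paths and also requires all non-causal paths to be blocked. The first requirement alone decides whether Janzing's conjecture holds. Open non-causal paths can then only increase the regularization that is needed.

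## 5 Discussion

The two ends of the interval $0\le\zeta\le1$ have different origins. The upper end is a high-dimensional law that holds in every graph. The advice to regularize more, associated with the lower end, rests on a graphical assumption. It can be wrong for outcome-dependent samples, and for feature sets that contain effects of the target.

Our results have limits. The nonlinear theorem concerns population regression and averages over mechanisms. We do not know whether it holds without random controls, which enter only through Lemma 6. Gaussian weights and the bound $s_{il}\le K/p$ are used throughout Section 3, so systems dominated by a few strong edges are not covered. Finally, the causal signal may be small, and its positivity does not identify the causal effect.

## Appendix A. Proof of Theorem 1

### A.1 Replicas and A Priori Bounds

Let $\mathcal G$ be generated by $B$ and everything recorded, including the identities of the random controls. Given $\mathcal G$, draw $u^1,u^2,u^3$ independently from the conditional law of $u$. Draw $u^0$ independently from the law under $do(x=x_\lambda)$.

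For each $a\ge1$, the tuple $(B,x_\lambda,u^a,u^0)$ has the same law as $(B,x_\lambda,u,u^0)$. It can therefore be generated from the structural equations with noise independent of $B$. We call this the *forward representation*.

Let $B_i$ be the $i$th row of $B$, and let $\Pi$ be diagonal with entries $\Pi_i=\mathbf 1\{i\notin T\}$. Put

$$v^a=\phi(u^a),\qquad\xi^a=u^a-Bv^a\ \ (a\ge1),\qquad\xi^0=\Pi(u^0-Bv^0),$$

$$D=\operatorname{diag}\big(\phi_i'(u_i^0)\big),\qquad G=(I-\Pi BD)^{-1}.$$

Define nonnegative, uniformly bounded coefficients

$$(\alpha_i,\alpha_i')=\begin{cases}\big(\mathbf 1\{i\in A\}/\lambda,\ 0\big),&\lambda>0,\\[2pt] \big(0,\ \Pi_i\sum_{j\in A}s_{ij}D_j^2\big),&\lambda=0.\end{cases}$$

For $a\ge1$ let

$$h_i^a=\alpha_iu_i^a+\alpha_i'\xi_i^a,\qquad\tau^a=Gh^a,\qquad t^a=D\tau^a .$$

For any replicated quantity, write $\delta z=z^1-z^2$ and $\bar z=(z^1+z^2)/2$.

A family of random variables is *bounded* if each of its $L^q$ norms, $q<\infty$, is bounded uniformly in $p$ and the indices. It is *negligible* if each of these norms tends to zero uniformly in the indices. A bounded family that tends to zero in probability, uniformly, is negligible. Negligibility is preserved by conditional expectation, by multiplication with a bounded family, and by sums with weights $O(1/p)$. Constants $C$ depend only on $K$, $\lambda$ and the order of a moment.

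**Lemma 5 (A Priori Bounds).** *The entries of $u^a,v^a,\xi^a,\tau^a$ and the Euclidean norms of the rows of $G$ are bounded. Moreover, there is an event $\mathcal E$ for $B$, with $\mathbb P(\mathcal E^c)\le Ce^{-p/C}$, on which $\|B\|\le C$ and $\|(I-D_1BD_2)^{-1}\|\le C$ for all diagonal matrices with $\|D_1\|\le1$ and $\|D_2\|\le K$.*

*Proof.* Use the forward representation. Suppose that $z_l$, $l<i$, depend only on the noise and on the rows before $i$. Then $B_i\cdot z$ is conditionally Gaussian, so for $q\ge2$,

$$\|B_i\cdot z\|_{L^q}^2\le\frac Cp\sum_{l<i}\|z_l\|_{L^q}^2 .$$

The discrete Gronwall inequality now bounds $u$, then $u^0$, and then $\tau_i=\Pi_iB_i\cdot D\tau+h_i$. Replacing $h$ by an independent standard normal vector bounds the row norms of $G$.

A $k\times k$ block of $B$ has expected norm at most $2\sqrt{Kk/p}$. It exceeds this by $\epsilon$ with probability at most $e^{-p\epsilon^2/2K}$. Split the indices into a sufficiently large constant number $L$ of consecutive intervals of nearly equal length. Let $\mathcal E$ be the event that $\|B\|\le3\sqrt K$ and every diagonal block has norm at most $1/(2K)$.

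Write $D_1BD_2=N_0+N_1$, where $N_0$ is the block diagonal part. On $\mathcal E$ we have $\|(I-N_0)^{-1}\|\le2$, and $((I-N_0)^{-1}N_1)^L=0$. A finite Neumann series gives the claim. ∎

### A.2 Concentration of Overlaps

**Lemma 6 (Decorrelation).** *Let $Q=\operatorname{Cov}\big((u,\phi(u))\mid\mathcal G\big)$. Then $\|Q\|/p\to0$ in probability.*

*Proof.* In the affine case the model is Gaussian given $B$. Hence $Q$ is dominated by the covariance given $B$ alone, whose norm is at most $C$ on $\mathcal E$.

Otherwise we use the pinning argument. Let $\mathcal G_m$ be the information available with the first $m$ random controls, and let $F$ be a coordinate of $(u,\phi(u))$. The martingale $\mathbb E[F\mid\mathcal G_m]$ has orthogonal increments, so

$$\sum_{m<M}\frac1{p-1}\sum_{i\ne y}\mathbb E\operatorname{Var}\big(\mathbb E[F\mid\mathcal G_m,u_i]\,\big|\,\mathcal G_m\big)\le\mathbb EF^2\le C .$$

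For $F'\in\{u_i,\phi_i(u_i)\}$, the square of $\operatorname{Cov}(F,F'\mid\mathcal G_m)$ is at most the conditional variance above times $\operatorname{Var}(F'\mid\mathcal G_m)$. By Cauchy–Schwarz,

$$p^{-2}\sum_{k,l}\mathbb E|Q_{kl}|\le C(M^{-1/2}+p^{-1}).$$

The entries of $Q$ have bounded third moments, so interpolation gives $p^{-2}\,\mathbb E\|Q\|_F^2\to0$. ∎

For deterministic weights $|\pi_l|\le K/p$, write $[a,b]=\sum_l\pi_la_lb_l$. We write $[a,b]_i$ when $\pi_l=s_{il}$.

**Lemma 7 (Negligible Overlaps).** *For $z\in\{v,t\}$, the overlaps $[\bar v,\delta z]$, $[v^0,\delta z]$ and $[v^3,\delta z]$ are negligible, uniformly in $\pi$. So are $[\bar\xi,\delta\xi]$, $[\xi^0,\delta\xi]$ and $[\xi^3,\delta\xi]$.*

*Proof.* For $z\in\{v,\xi,t\}$ and $a\ge1$, we have $z^a=L(u^a,v^a)$. Here the linear map $L$ depends only on $(B,u^0)$ and has norm at most $C$ on $\mathcal E$.

Let $r$ have bounded entries and be conditionally independent of $(u^a,u^b)$ given $(\mathcal G,u^0)$. On $\mathcal E$,

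$$\mathbb E\big([r,z^a-z^b]^2\,\big|\,\mathcal G,u^0,r\big)\le C\,\frac{\|r\|^2}p\,\frac{\|Q\|}p .$$

So $[r,z^a-z^b]$ is negligible by Lemma 6. This covers the overlaps with replicas $0$ and $3$. It also shows that consecutive terms in the list

$$[v^2,z^1],\quad[v^2,z^3],\quad[v^1,z^3],\quad[v^1,z^2]$$

differ negligibly. It remains to compare $[v^1,z^1]$ with $[v^2,z^2]$, and $[\xi^1,\xi^1]$ with $[\xi^2,\xi^2]$. It suffices to show, in the forward representation, that each concentrates around its mean given $B$.

Fix $B\in\mathcal E$. By Lemma 5, $u$ and $u^0$ are $C$-Lipschitz functions of the underlying standard Gaussian noise. Their differentials satisfy

$$d\tau=G\big(\Pi B(dD)\tau+dh\big),\qquad\|(dD)\tau\|\le K\|\tau\|_\infty\|du^0\|,$$

$$\|dh\|\le C\big(\|du\|+\|d\xi\|+\|\xi\|_\infty\|du^0\|\big).$$

Hence the gradient of $[v,t]$ in the noise has norm at most

$$\frac Cp\Big(\|\tau\|+\|v\|\,\big(1+\|\tau\|_\infty+\|\xi\|_\infty\big)\Big).$$

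We bound the maximum norms by $\ell^4$ norms. The Gaussian Poincaré inequality then gives $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{Var}([v,t]\mid B)]=O(p^{-1/2})$. The gradients of $[v,v]$ and $[\xi,\xi]$ are at most $C\|v\|/p$ and $C\|\xi\|/p$, so these concentrate as well. ∎

### A.3 Integration by Parts

Condition on the identities of the random controls. From now on, $\partial_{il}$ denotes the derivative in $B_{il}$ with $x_\lambda$ and *all $u^a$ held fixed*. Thus $\partial_{il}\xi_i^a=-v_l^a$ for $a\ge1$, while $v^a$, $D$ and $\alpha'$ are constant.

The joint density of the distinct coordinates of $(B,x_\lambda,u^0,u^1,u^2)$ is

$$\mathsf p(B)\;\mathsf p(u^0\mid B,x_\lambda)\;\frac{\mathsf p(u^1,x_\lambda\mid B)\,\mathsf p(u^2,x_\lambda\mid B)}{\mathsf p(x_\lambda,w\mid B)} .$$

The logarithmic derivative of the factor for replica $a$ is $\xi_i^av_l^a$. That of the denominator is $\mathbb E[\xi_i^3v_l^3\mid\mathcal G]$. For a function $F$ of these variables, integration by parts gives

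$$\mathbb E[B_{il}F]=s_{il}\,\mathbb E[\partial_{il}F+\Lambda_{il}F],\qquad\Lambda_{il}=\xi_i^0v_l^0+\xi_i^1v_l^1+\xi_i^2v_l^2-\xi_i^3v_l^3 .\tag{2}$$

If $F$ also depends on $u^3$, the same identity holds with $\Lambda_{il}$ replaced by

$$\Lambda_{il}'=\sum_{a=0}^3\xi_i^av_l^a-2\,\mathbb E[\xi_i^3v_l^3\mid\mathcal G].$$

Every $F$ below is a polynomial in $B_{il}$, and both $F$ and $\partial_{il}F$ have all moments. There are therefore no boundary terms.

Put $V_i=\frac12[\delta v,\delta v]_i\ge0$. We have $\xi_i^1v_l^1+\xi_i^2v_l^2=\frac12\delta\xi_i\delta v_l+2\bar\xi_i\bar v_l$. For $z\in\{v,t\}$, Lemma 7 therefore shows that

$$R_i(z):=\sum_ls_{il}\Lambda_{il}\,\delta z_l-\tfrac12\,\delta\xi_i\,[\delta v,\delta z]_i\quad\text{is negligible.}\tag{3}$$

**Lemma 8 (Replica Form of the Signal).** $S_\lambda(A)=\frac12\mathbb E[\delta y\,\delta\tau_y]+o(1)$.

*Proof.* Differentiating the intervened equations gives $\partial_jf_{do}(x_\lambda)=\mathbb E[G_{yj}\mid\mathcal G]$. The derivative $\partial_jf_\lambda$ is the conditional covariance of $y$ with the derivative of the joint log-density in $x_{\lambda,j}$. Hence

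$$2S_\lambda(A)=\sum_{j\in A}\mathbb E[\delta y\,G_{yj}\,b_j],\qquad b_j=\begin{cases}\delta u_j/\lambda,&\lambda>0,\\ B_j\cdot\delta v+D_j\sum_kB_{kj}\,\delta\xi_k,&\lambda=0.\end{cases}$$

For $\lambda>0$ this is the claim, with no error.

Let $\lambda=0$ and $j\in A$. All replicas agree at $j$, so $\delta v_j=0$ and $\delta\xi_j=-B_j\cdot\delta v$. Since $\Pi_j=0$, the matrix $G$ does not involve $B_j$. Apply (2) to $B_{jl}$ with $F=\delta y\,G_{yj}\,\delta v_l/(1+V_j)$, and sum over $l$. Moving the term $V_j\delta\xi_j$ to the left gives

$$\mathbb E[\delta y\,G_{yj}\,B_j\cdot\delta v]=\mathbb E\Big[\delta y\,G_{yj}\,\frac{R_j(v)}{1+V_j}\Big].$$

Next apply (2) to $B_{kj}$ with $F=\delta y\,G_{yj}D_j\,\delta\xi_k$. We have $\partial_{kj}\delta\xi_k=0$ and $\partial_{kj}G_{yj}=G_{yk}\Pi_kD_j$. The derivative terms therefore sum to $\mathbb E[\delta y\,\delta\tau_y]$. Altogether,

$$2S_0(A)=\mathbb E[\delta y\,\delta\tau_y]+\mathbb E[\delta y\,(G\eta)_y],$$

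where

$$\eta_j=\mathbf 1\{j\in A\}\Big(\frac{R_j(v)}{1+V_j}+D_jv_j^0\sum_ks_{kj}\,\delta\xi_k\,(\xi_k^0+2\bar\xi_k-\xi_k^3)\Big).$$

The entries of $\eta$ are negligible by (3) and Lemma 7.

Since $\eta_y=0$, we have $(G\eta)_y=B_y\cdot DG\eta$. The rows of $G$ before $y$ do not involve $B_y$. One more integration by parts gives

$$\mathbb E[\delta y\,(G\eta)_y]=\sum_ls_{yl}\,\mathbb E\Big[\delta y\,D_l\big(\Lambda_{yl}'(G\eta)_l+(G\,\partial_{yl}\eta)_l\big)\Big].$$

On $\mathcal E$, the sum of the first terms is at most $C|\delta y|\,\|\Lambda'_y\|\,\|\eta\|/p$, which is negligible. The event $\mathcal E^c$ contributes $o(1)$, because its probability is exponentially small and all moments grow at most polynomially in $p$.

For the second terms, $\eta_j$ involves $B_y$ only through the summand $k=y$, which carries the factor $s_{yj}\le K/p$. So $\sqrt p\,\|\partial_{yl}\eta\|$ is bounded. The rows of $G$ are bounded, and these terms contribute $O(p^{-1/2})$. ∎

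### A.4 The Path Formula

Let $\kappa_i=\frac12D_i\,\delta u_i\,\delta v_i$. This is nonnegative because $\phi_i$ is increasing. Define the nonnegative factors

$$\hat\rho_i=\begin{cases}\kappa_i/\lambda,&i\in T,\ \lambda>0,\\ D_i^2,&i\in T,\ \lambda=0,\\ \kappa_i/(1+V_i),&i\notin T\cup\{y\},\\ \tfrac12(\delta y)^2/(1+V_y),&i=y.\end{cases}$$

**Proposition 9 (Path Formula).** *There is a bounded family $H$ such that $S_\lambda(A)=\mathbb EH+o(1)$ and*

$$H-\sum_{P\in\mathcal P(A)}s_P\prod_{i\in P}\hat\rho_i\;\longrightarrow\;0\quad\text{in probability.}$$

*Proof.* Let $\mathcal F_i$ be generated by $x_\lambda,u^0,u^1,u^2$, the identities of the random controls, and the rows $B_1,\dots,B_{i-1}$. For $l<i$, the variable $\delta t_l$ is $\mathcal F_i$-measurable. So is

$$q_i=\tfrac12[\delta v,\delta t]_i .$$

Apply (2) to $B_{il}$, with $F$ equal to $\delta z_l$ times the indicator of an event in $\mathcal F_i$. Such an $F$ does not involve $B_i$. By (3),

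$$\mathbb E[B_i\cdot\delta v-V_i\,\delta\xi_i\mid\mathcal F_i]\qquad\text{and}\qquad\mathbb E[B_i\cdot\delta t-q_i\,\delta\xi_i\mid\mathcal F_i]$$

are negligible. Write $\simeq$ for equality up to a negligible term. Since $B_i\cdot\delta v=\delta u_i-\delta\xi_i$, the first statement gives

$$\mathbb E[\delta\xi_i\mid\mathcal F_i]\simeq\frac{\delta u_i}{1+V_i}.\tag{4}$$

Since $\delta\tau_i=\Pi_iB_i\cdot\delta t+\alpha_i\delta u_i+\alpha_i'\delta\xi_i$, the second gives

$$\mathbb E[\delta\tau_i\mid\mathcal F_i]\simeq\delta u_i\Big(\alpha_i+\frac{\Pi_iq_i+\alpha_i'}{1+V_i}\Big).\tag{5}$$

By Lemma 8 and (5) at $i=y$, we may take $H=\hat\rho_y(q_y+\alpha_y')$.

Now consider $q_k=\frac12\sum_is_{ki}\,\delta v_iD_i\,\delta\tau_i$. Replacing each $\delta\tau_i$ by $\mathbb E[\delta\tau_i\mid\mathcal F_i]$ changes this by a sum of martingale differences, with $L^2$ norm $O(p^{-1/2})$. Therefore

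$$q_k=\sum_{i<k}s_{ki}\,\kappa_i\Big(\alpha_i+\frac{\Pi_iq_i+\alpha_i'}{1+V_i}\Big)+e_k,\qquad e_k\text{ negligible}.\tag{6}$$

Let $\hat q$ solve (6) with $e=0$. The discrete Gronwall inequality gives

$$|q_y-\hat q_y|\le|e_y|+\exp\Big(\frac Kp\sum_i\kappa_i\Big)\,\frac Kp\sum_i\kappa_i|e_i| .\tag{7}$$

The exponent is bounded in probability, so the right side tends to zero in probability.

Iterating the recursion expands $\hat\rho_y(\hat q_y+\alpha_y')$ into the sum of $s_P\prod_{i\in P}\hat\rho_i$ over causal paths starting in $A$. Paths through $Z$ contribute zero, since $\delta u_i=0$ for $i\in Z$. ∎

### A.5 Conclusion

The path sum is nonnegative and $H$ is uniformly integrable. This proves $\liminf S_\lambda(A)\ge0$.

For strict positivity, we first show that the factors are rarely small. Suppose that $u_i$ is not recorded exactly, and let $\psi$ be its density given $\mathcal G$ and the other coordinates of $u$. Then $\sup\psi\le\int|\psi'|$. This integral is the conditional mean of

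$$\big|-\xi_i+\phi_i'(u_i)(B^T\xi)_i+\mathbf 1\{i\in T\}\,g_i/\sqrt\lambda\,\big|,$$

where the last term is absent for $\lambda=0$. Its expectation is at most $C$, because $B$ and $\xi$ are independent. Since $u^1$ and $u^2$ are conditionally independent,

$$\mathbb P(|\delta u_i|\le\epsilon)\le C\epsilon+o(1)$$

for all $i\notin Z$ if $\lambda>0$, and for all $i\notin T\cup Z$ if $\lambda=0$. The $o(1)$ is the probability that $i$ is a random control.

The variables $u_i^a$ and $V_i$ are bounded families, and $\phi_i'\ge\chi$. Hence for every integer $L$ there is $\epsilon\in(0,1)$, depending only on $K,\chi,\lambda,L$, such that for large $p$,

$$\mathbb P(\hat\rho_i<\epsilon)\le\frac1{2(L+1)}\qquad\text{for all }i\notin Z .$$

The paths to $y$ with $k$ edges have total weight at most $\binom pk(K/p)^k\le K^k/k!$. Choose $L$ with $\sum_{k>L}K^k/k!\le\omega/2$. Writing $|P|$ for the number of edges, set

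$$H'=\epsilon^{L+1}\sum_{P\in\mathcal P(A),\,|P|\le L}s_P\,\mathbf 1\{\hat\rho_i\ge\epsilon\text{ for all }i\in P\}.$$

Then $H'$ is at most $e^K$ and at most the path sum. A union bound gives $\mathbb EH'\ge\epsilon^{L+1}\omega/4$. By Proposition 9 and uniform integrability, $\mathbb E(H'-H)_+\to0$. Thus $\liminf S_\lambda(A)\ge\epsilon^{L+1}\omega/4$, which proves Theorem 1. ∎

Finally, we verify the bound stated in Section 2.1. In the forward representation, $\mathbb EG_{ij}^2\le K^2\Pi_i\sum_ls_{il}\mathbb EG_{lj}^2$ for $i\ne j$. Hence $\mathbb E\|\nabla f_{do}\|^2\le\sum_Ps_PK^{2|P|}$, summed over causal paths. If all of them are open, Cauchy–Schwarz bounds this by $(e^{K^5}W(T))^{1/2}$.

## Appendix B. Proofs for Section 3.2

**Concentration.** On $\mathcal E$, the eigenvalues of $\operatorname{Cov}(u\mid B)$ lie in $[1/C,C]$. The same holds for its principal submatrices and their Schur complements. By the resolvent identity, $\langle\beta,\tilde\beta_\lambda\rangle$ and $\operatorname{Var}(u_i\mid B,x,w)$ are Lipschitz on $\mathcal E$ in $B$ and in $\lambda\ge0$, with a constant depending only on $K$.

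Both families are bounded by Lemma 5, using $\|\tilde\beta_\lambda\|^2\le(1+\|B\|)^2\operatorname{Var}(y\mid B)$. Extend them from $\mathcal E$ to Lipschitz functions of $B$ and apply the Poincaré inequality, recalling that $s_{il}\le K/p$. This gives

$$\langle\beta,\tilde\beta_\lambda\rangle\simeq S_\lambda(T),\qquad\operatorname{Var}(u_i\mid B,x,w)\simeq\nu_i .\tag{8}$$

**Proof of Theorem 2.** Take $\lambda=0$ and $A=T$. Given $B\in\mathcal E$, the vector $\delta u$ is centred Gaussian with covariance of norm at most $C$. Together with (8), this shows that

$$\tfrac12\sum_l\pi_l(\delta u_l)^2\simeq\sum_l\pi_l\nu_l$$

for all deterministic weights $\pi_l=O(1/p)$. In particular, $V_i\simeq V_i^*:=\sum_ls_{il}\nu_l$.

Here $D=I$, so $\alpha'$ is deterministic. Let $q^*$ solve

$$q_k^*=\sum_is_{ki}\,\rho_i\,(\Pi_iq_i^*+\alpha_i').$$

Its entries are bounded by Gronwall's inequality. By the preceding concentration, $q^*$ also satisfies (6) with negligible errors. So (7) gives $q_y-q_y^*\to0$ in probability, and

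$$S_0(T)=\rho_y(q_y^*+\alpha_y')+o(1).$$

Expanding the recursion and using (8) proves the path rule.

To bound $\rho_i$, note that (4) gives $\mathbb E[\delta\xi_i\,\delta u_i]=2\rho_i+o(1)$. Also, $\mathbb E(\delta\xi_i)^2=2\,\mathbb E\operatorname{Var}(\xi_i\mid\mathcal G)\le2$. Applying (2) and (3) with $F=\delta v_l\,\delta\xi_i$ yields

$$\mathbb E[\delta\xi_i\,B_i\cdot\delta v]=V_i^*\big(\mathbb E(\delta\xi_i)^2-2\big)+o(1)\le o(1).$$

Since $\delta u_i=\delta\xi_i+B_i\cdot\delta v$, we obtain $2\rho_i\le2+o(1)$. ∎

**Proof of Theorem 3.** Fix $B\in\mathcal E$. In the selected population, $x\sim\mathcal N(0,\Sigma)$ with spectrum in $[1/C,C]$. Moreover, $y$ equals $x^T\tilde\beta$ plus independent Gaussian noise of variance at most $C$, and $\tilde\beta_\mu=\Sigma(\Sigma+\mu)^{-1}\tilde\beta$. Let $\hat\Sigma=X^TX/n$.

We use the following case of Rubio and Mestre (2011, Theorem 1). For $\lambda>0$, $d/n\to\gamma$, and deterministic $\Sigma,a,b$ of bounded norm,

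$$a^T\big[\lambda(\hat\Sigma+\lambda)^{-1}-\mu(\Sigma+\mu)^{-1}\big]b\to0\quad\text{almost surely},$$

where $\mu>0$ solves $\mu=\lambda+\frac\mu n\operatorname{Tr}\big[\Sigma(\Sigma+\mu)^{-1}\big]$. In particular, $\mu\le\lambda+\frac dn\|\Sigma\|$.

This applies along every sequence of matrices $B\in\mathcal E$, so the convergence in probability is uniform on $\mathcal E$. The noise contributes a term of variance $O(1/(n\lambda))$ to $\langle\beta,\hat\beta_\lambda\rangle$. Hence

$$\langle\beta,\hat\beta_\lambda\rangle-\langle\beta,\tilde\beta_\mu\rangle\to0\quad\text{in probability.}$$

By Theorem 1 and (8), for each fixed $\mu\ge0$ the quantity $\langle\beta,\tilde\beta_\mu\rangle$ exceeds a positive constant with probability tending to one. By Lipschitz continuity in $\mu$ and compactness, one constant works for all $\mu$ in a given bounded interval. This proves the first claim for $\lambda>0$, with a common constant for all $\lambda\in(0,1]$.

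If $\gamma\ne1$, the nonzero eigenvalues of $\hat\Sigma$ are bounded away from zero with probability tending to one. Then $\|\hat\beta_0-\hat\beta_\lambda\|=O(\lambda)$, and a small fixed $\lambda$ gives the claim for $\hat\beta_0$.

In every case $\|\hat\beta_\lambda\|\le C'$ with probability tending to one, where $C'$ depends only on $K,\gamma,\lambda$. The second claim follows with $\theta=c/C'^2$. ∎

## Appendix C. Proof of Theorem 4

**Part 1.** Let $\Gamma=\tilde\beta-\beta$, and let $U$ be the set of parents of $\mathcal M$ outside $\mathcal M\cup T$. No node of $U$ descends from $\mathcal M$. Indeed, a path from $\mathcal M$ to such a node would avoid $T$ by hypothesis, and would place the node on a causal path.

Solving the equations for $u_{\mathcal M}$ shows that $y-x^T\beta$ is a linear function of $B_{\mathcal MU}u_U$ and $\xi_{\mathcal M}$, with coefficients that do not involve $B_{\mathcal MU}$. Changing the signs of $B_{\mathcal MU}$ and $\xi_{\mathcal M}$ therefore negates $y-x^T\beta$ and leaves $x$, $u_Z$ and $\beta$ unchanged. So $(\beta,\Sigma,\Gamma)$ and $(\beta,\Sigma,-\Gamma)$ have the same law.

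Let $N_\lambda=\mathbb E[\lambda(\hat\Sigma+\lambda)^{-1}\mid B]$, extended to $[0,\infty]$ by continuity. It depends only on $\Sigma$. The design is invariant under sign changes in an eigenbasis of $\Sigma$, so $N_\lambda$ is diagonal in that basis. Its diagonal entries are strictly increasing in $\lambda$.

We have $\mathbb E[\hat\beta_\lambda-\tilde\beta\mid B]=-N_\lambda(\beta+\Gamma)$. Expanding the square and using the symmetry gives

$$R^C(\lambda)=R^S(\lambda)+\mathbb E\|\Gamma\|_\Sigma^2-2\,\mathbb E\big[\Gamma^T\Sigma N_\lambda\Gamma\big].$$

The last two terms are finite, since $\|\beta\|_\Sigma$ and $\|\tilde\beta\|_\Sigma$ are bounded by polynomials in the weights. If $R^S(0)=\infty$, then $R^C(0)=\infty$ as well. This proves part 1.

**Part 2.** Take a directed path from $\mathcal M$ to the first node $z\in T\cup Z$ that it meets. Take a causal path through its starting point, beginning at a covariate $x_1$. Let $m$ be the last node of the first path that lies on the second.

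Keep only the causal path and the path from $m$ to $z$, and set all other edge variances to zero. Remove the noise from the interior nodes of these paths, except at $m$. Give all other nodes unit noise, and rescale $z$ by a factor $L$. The model becomes

$$u_m=bx_1+\xi_m,\qquad u_z=L(cu_m+\xi_z),\qquad y=e\,u_m+\xi_y .$$

Here $b,c,e$ are independent products of Gaussians, and the scale of $b$ is free. If $m=y$, then $e=1$ and $\xi_y$ is absent from the last equation. The remaining covariates are independent standard normals. The only nonzero entry of $\beta$ is $\beta_1=eb$.

*Population risk.* We choose the parameters so that $r(\lambda)=\mathbb E\|\tilde\beta_\lambda-\beta\|_\Sigma^2$ satisfies

$$r'(0)>0,\qquad r(\lambda)>r(0)\quad\text{for all }\lambda\in(0,\infty].\tag{9}$$

If $z\in Z$, the only nonzero entry of $\tilde\beta_\lambda$ is $\frac{eb}{1+c^2}\cdot\frac{\Sigma_{11}}{\Sigma_{11}+\lambda}$, and (9) follows directly.

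If $z\in T$, write the population ridge predictor as $e(w_1x_1+w_2u_z/L)$. The pair $(w_1,w_2)$ minimizes

$$(w_1+w_2cb-b)^2+(1-cw_2)^2+w_2^2+\lambda w_1^2+\lambda w_2^2/L^2 .$$

Its causal risk is $r=\mathbb Ee^2\cdot\mathbb EJ$, where

$$J=(w_1+w_2cb-b)^2+(1+c^2)w_2^2 .$$

At $\lambda=0$ we have $J=c^2/(1+c^2)<1$.

Consider first large $\lambda$. Comparison with $w=0$ gives $w_1^2\le(1+b^2)/\lambda$. When $w_1=0$, the minimum of $J$ over $w_2$ is

$$J_*=\frac{b^2(1+c^2)}{1+c^2+b^2c^2}.$$

As the scale of $b$ grows, $J_*$ increases to $(1+c^2)/c^2>1$. Fix the scale so that $\mathbb EJ_*>1$. Since $\sqrt J\ge\sqrt{J_*}-|w_1|$, there is $\lambda_1$ such that $\mathbb EJ>1$ for all $\lambda\ge\lambda_1$ and all $L$.

Now consider $\lambda\in[0,\lambda_1]$. For $L=\infty$, the minimizer has

$$w_2=\frac{ca}{1+c^2a},\qquad a=1+\frac{\lambda b^2}{1+\lambda}.$$

Thus $w_2^2$ has a positive derivative in $\lambda$, while the first term of $J$ vanishes at $\lambda=0$. This gives (9) on $[0,\lambda_1]$ for $L=\infty$.

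The covariance matrix of $(x_1,u_z/L)$ has polynomial entries in $b,c$ and determinant $1+c^2$. By dominated convergence, $\mathbb EJ$ and its derivative converge uniformly on $[0,\lambda_1]$ as $L\to\infty$. So (9) holds for a large finite $L$.

*Finite samples.* As $n\to\infty$, the estimator $\hat\beta_\lambda$ and its derivative in $\lambda$ converge almost surely to their population versions, uniformly in $\lambda$. The losses and their derivatives are bounded by polynomials in the weights, in $\|Y\|^2/n$, and in $\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}\|$. Each fixed moment of these is bounded for large $n$. Hence $R^C$ and its derivative converge uniformly to $r$ and $r'$, and $R^C$ satisfies (9) for large $n$.

On the other hand, with $\tilde\sigma^2>0$ the residual variance,

$$(R^S)'(0)=-\frac2n\,\mathbb E\big[\tilde\sigma^2\operatorname{Tr}(\Sigma\hat\Sigma^{-2})\big]<0 .$$

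*Exact interpolation.* We use the padding device of Kobak et al. (2020). Fix such an $n$. Choose $\mu>0$ so small that $R^C(\mu+\cdot)$ satisfies (9) and $(R^S)'(\mu)<0$. Add $k$ isolated covariates of variance $n\mu/k$.

As $k\to\infty$, their $n\times n$ Gram matrix tends to $n\mu I$. The ridge coefficients of the original covariates therefore tend to $\hat\beta_{\lambda+\mu}$. The coefficients of the new covariates stay bounded in Euclidean norm, so their contribution to either risk vanishes.

The convergence is uniform in $\lambda\ge0$ and holds for the derivatives too. It passes to expectations because each fixed inverse moment of the Gram matrix is bounded for large $k$. For large $k>n$, the interpolator is thus the unique minimizer of the causal risk and does not minimize the statistical risk. ∎
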